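\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\mathbf{SE}_2(3)}
\newcommand{\se}{\mathfrak{se}_2(3)}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\equref}[1]{Equ.~(\ref{eq:#1})}

\title{\bf Global Convergence of a Gain-Scheduled Equivariant Filter\\ for Biased Inertial Navigation\\ with Extended Pose Measurements and Bounded Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

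\begin{document}
\maketitle

\begin{abstract}
An inertial navigation system has to estimate the pose of a vehicle and the biases of its sensors at the same time. The Equivariant Filter (EqF) of Fornasier, Ng, Mahony and Weiss describes both with a single symmetry, but its stability theorem is local and assumes uniform observability along the filter's own trajectory. In this paper, we keep the equations of that filter and choose its two gain matrices by an explicit feedback from the innovation. We assume continuous measurements of attitude, position and velocity, and a bounded spatial velocity whose bound need not be known. For every positive definite nominal tuning, the error then converges exponentially from every initial pose and bias, provided that the logarithm in the innovation is followed continuously. With the principal logarithm, only initial attitude errors of exactly a half turn are excluded. After a fixed initial interval, the constants in the estimate are independent of the initial error, and bounded input disturbances of any size give bounded errors. Without disturbances, the schedule switches itself off after a time logarithmic in the initial error, leaving the original constant-gain EqF. Asymptotic convergence persists, again without disturbances, when the bias process noise is tuned to zero. We also show that gains fixed in advance cannot give the same guarantees.
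\end{abstract}

\section{Introduction}

Most navigation systems compute their estimates with a variant of the Extended Kalman Filter (EKF), because the Riccati equation turns a noise model into a good gain. The price is that convergence is guaranteed only for small initial errors~\cite{krener}. Geometric designs such as the Invariant EKF~\cite{iekf} and the Equivariant Filter (EqF)~\cite{eqf,annual} use symmetry to reduce the linearization error. Their general stability theory remains local; see~\cite{berkane} for a recent tutorial.

Sensor biases make the problem harder, since they destroy the log-linear error propagation of the navigation states. Fornasier, Ng, Mahony and Weiss~\cite{source} included the biases in the symmetry group $\SE\ltimes\se$ and derived an EqF for extended pose measurements. Their stability result~\cite[Theorem~7.1]{source} gives exponential convergence from an unspecified neighbourhood of the origin. It requires positive definite gain matrices and uniform observability of a matrix pair that depends on the estimate. The filter has since been compared with other symmetries~\cite{symmetries} and carried over to other sensors~\cite{radar,dvl}, and basins of attraction have been explored experimentally~\cite{source,radar}. We know of no published non-local stability theorem for it.

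Non-local results do exist for other observers. The hybrid observers of Wang and Tayebi~\cite{wang} and the ambient-space observers of Shanbhag and Chang~\cite{shanbhag} converge globally in the presence of biases, and they need no velocity measurement. They do not reproduce the coupled Kalman gain of a given noise model. Liu and Shen~\cite{liu} obtain semi-global stability with biases by embedding the system in a larger space. An EKF can also be made globally convergent by linearizing about a second, global observer~\cite{xkf}, by resetting it from a numerical differentiator~\cite{diop}, or, for Lipschitz systems in observability normal form, by adapting a high-gain parameter~\cite{boizot}.

In this paper, we show that the filter of~\cite{source} becomes globally convergent when its gain matrices are scheduled on the innovation. The state equations, the linearized model and the form of the Riccati equation are unchanged. There is no second observer, no reset, and no design constant that has to be large or small enough. All results assume continuous extended pose measurements. The contributions are as follows.
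First, without disturbances and for every motion, the filter is defined for all time and its normalized estimation error never increases.
Second, for bounded spatial velocity and any positive definite nominal tuning, the error converges exponentially from every initial condition, and it stays bounded under bounded input disturbances of any size. No observability hypothesis is needed. (An initial half turn is admitted only if the logarithm is followed continuously.) For small disturbances the filter coincides with that of~\cite{source} after a finite time. For small undisturbed initial errors it coincides with it at all times.
Third, in the undisturbed case we cover two situations outside~\cite[Theorem~7.1]{source}: zero process noise on the biases, and nominal gains fixed in the body frame along trajectories with unbounded position and velocity.
Finally, we prove that gains fixed in advance cannot keep the error in the domain of the logarithm.

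Several ingredients are borrowed. Treating measured nonlinearities as known coefficients of a linear system is classical~\cite{besancon}. Our correction of the Riccati equation is related to the curvature correction in~\cite{annual,symmetries}, and inflation by a multiple of the Riccati matrix appears in~\cite{reif}. The barrier gain comes from funnel control~\cite{funnel}; pose filters with prescribed transients appear in~\cite{hashim}. The scaling in our bound on the Riccati matrix is that of high-gain observers~\cite{gauthier}. What is new is a choice of gains under which the Kalman Lyapunov function decreases along the full nonlinear EqF, together with a bound on the Riccati matrix that does not depend on the bias error.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum over time, and $\preceq$ for the order on symmetric matrices. Vectors in $\R^{18}$ and $18\times18$ matrices are split into blocks of size nine, indexed by $1$ and $2$. The letters $L$ and $c$ denote positive constants that may change from line to line.

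The Lie algebra $\se$ is identified with $\R^9$. For $x=(x_\theta,x_p,x_v)$ and $T=(R,p,v)\in\SE$,
\[
x^\wedge=\begin{bmatrix}x_\theta^\times&x_p&x_v\\0&0&0\\0&0&0\end{bmatrix},\quad
T=\begin{bmatrix}R&p&v\\0&1&0\\0&0&1\end{bmatrix},\quad
\ad_x=\begin{bmatrix}x_\theta^\times&0&0\\x_p^\times&x_\theta^\times&0\\x_v^\times&0&x_\theta^\times\end{bmatrix},\quad
\Ad_T=\begin{bmatrix}R&0&0\\p^\times R&R&0\\v^\times R&0&R\end{bmatrix}.
\]
We abbreviate $\exp(x^\wedge)$ to $\exp x$. The Jacobian $J(x)=\int_0^1e^{-s\ad_x}\,\mathrm{d}s$ satisfies
\begin{equation}\label{eq:J}
\tfrac{\mathrm{d}}{\mathrm{d}t}\exp x=(\exp x)\,(J(x)\dot x)^\wedge,\qquad J(x)x=x,\qquad \Ad_{\exp x}J(x)=J(-x).
\end{equation}
The matrices $J(x)$ and $\Ad_{\exp x}$ have the same block pattern as $\ad_x$. Their diagonal blocks depend only on $x_\theta$, and for fixed $x_\theta$ their other blocks are linear in $(x_p,x_v)$. The same holds for $J(x)^{-1}$, which exists for $|x_\theta|<2\pi$. Hence, for each $\theta_0<2\pi$,
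\begin{equation}\label{eq:growth}
\|J(x)^{-1}\|+\|\Ad_{\exp x}\|\le L(1+|x|)\qquad\text{whenever }|x_\theta|\le\theta_0 .
\end{equation}
Since $u/(1-e^{-u})=\frac u2\coth\frac u2+\frac u2$, the symmetric part of each diagonal block of $J(x)^{-1}$ has the eigenvalues
\begin{equation}\label{eq:cot}
1\qquad\text{and}\qquad \tfrac{|x_\theta|}{2}\cot\tfrac{|x_\theta|}{2}.
\end{equation}

\section{Biased Inertial Navigation System}

We use the extended model of~\cite{source}. The state consists of the extended pose $T\in\SE$ and the bias $b\in\R^9$, which collects the gyroscope, virtual velocity and accelerometer biases. The known inputs are the biased reading $w\in\R^9$, the bias rate $\tau\in\R^9$, and the constant $g=(0,0,g_0)$, where $g_0\in\R^3$ is gravity. Let $D$ be the $5\times5$ matrix whose only nonzero entry is a $1$ in position $(5,4)$. The drift $f(T)=(0,v,0)$ satisfies $f(T)^\wedge=f(T)^\wedge T=TD-DT$. With $M=g^\wedge-D$, the system is
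\begin{equation}\label{eq:sys}
\dot T=T\big((w-b)^\wedge+D\big)+(M+d_1^\wedge)T,\qquad \dot b=\tau+\Ad_T^{-1}d_2,\qquad y=T .
\end{equation}
The unknown disturbance $d=(d_1,d_2)$ represents input noise and bias drift, expressed in the global frame. The case $d=0$ is the system of~\cite{source}. All signals are continuous in time.

Define the spatial velocity $W\in\R^9$ of the vehicle by $\dot T=W^\wedge T$.

\begin{assumption}\label{as:W}
There is a constant $\bar W$ such that $|W(t)|\le\bar W$ for all $t\ge0$.
\end{assumption}

The assumption concerns only the true motion, and the filter does not use $\bar W$. It holds when $p$, $v$, $w-b$ and $d$ are bounded. For $d=0$, it says exactly that the state matrix $\bA^0_t$ below is bounded along the zero-error trajectory.

\section{Equivariant Filter Design}

\subsection{Equivariant Filter ODEs}

The filter state $\hat X=(\hat A,\hat a)\in\SE\ltimes\se$ represents the pose estimate $\hat A$ and the bias estimate $\hat b=-\Ad_{\hat A}^{-1}\hat a$. Put $\Omega=\Ad_{\hat A}w+\hat a+g+f(\hat A)$. The EqF of~\cite[Equ.~(27)]{source}, with state gain $P_t$ and output gain $Q_t$, is
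\begin{subequations}\label{eq:eqf}
\begin{align}
\dot{\hat A}&=(\Omega+\Delta_1)^\wedge\hat A,\\
\dot{\hat a}&=\ad_{\Omega+\Delta_1}\hat a-\Ad_{\hat A}\tau+\Delta_2,\\
(\Delta_1,-\Delta_2)&=\Sigma\bC^\top Q_t^{-1}\delta,\\
\dot\Sigma&=\bA^0_t\Sigma+\Sigma{\bA^0_t}^\top+P_t-\Sigma\bC^\top Q_t^{-1}\bC\Sigma,\qquad\Sigma(0)=\Sigma_0\succ0,
\end{align}
\end{subequations}
where
\[
\bA^0_t=\begin{bmatrix}\Upsilon&-I\\0&\ad_\Omega\end{bmatrix},\qquad \bC=\begin{bmatrix}I&0\end{bmatrix},\qquad \Upsilon x=(0,\;x_v,\;g_0\times x_\theta).
\]
The innovation $\delta$ is the logarithm of $y\hat A^{-1}$. Precisely, it is the continuous function with $\exp\delta=y\hat A^{-1}$ and $|\delta_\theta(0)|\le\pi$; at an initial half turn, either of the two choices may be taken. This determines $\delta$ as long as $|\delta_\theta|<2\pi$. It is the principal logarithm used in~\cite{source} whenever $|\delta_\theta|<\pi$.

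\subsection{Exact Error Dynamics}

The pose error is $e_1=T\hat A^{-1}$. As in~\cite{source}, the error coordinates are
\[
\eps=(\eps_1,\eps_2)=\big(\delta,\ \Ad_{\hat A}(b-\hat b)\big).
\]

\begin{lemma}\label{lem:error}
Define
\[
G=J(\delta)^{-1},\qquad N=\begin{bmatrix}0&I-G\\0&\ad_{\Delta_1}\end{bmatrix},\qquad \bar d=\big(J(-\delta)^{-1}d_1,\ \Ad_{e_1}^{-1}d_2\big).
\]
Then, for any gains,
\begin{align}
\dot\eps&=\big(\bA^0_t+N-\Sigma\bC^\top Q_t^{-1}\bC\big)\eps+\bC^\top(I-G)\Delta_1+\bar d,\label{eq:err}\\
\dot e_1&=W^\wedge e_1-e_1(\Omega+\Delta_1)^\wedge,\label{eq:e1}\\
\Omega^\wedge&=e_1^{-1}\big(W^\wedge-d_1^\wedge-M\big)e_1+M+\eps_2^\wedge.\label{eq:Omega}
\end{align}
\end{lemma}
All proofs are given in Section~\ref{sec:proofs}.

Linearization discards two terms of \equref{err}. The term $N\eps$ is linear in the error, with a coefficient that the filter knows, so the state gain can account for it. The term $(I-G)\Delta_1$ vanishes when $\Delta_1$ is parallel to $\delta$, and the output gain can arrange this.

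\subsection{Gain Schedule}

Fix symmetric nominal gains $P$ and $Q$, and a number $\lambda_1>0$, such that
\begin{equation}\label{eq:nominal}
Q\succ0,\qquad P\succeq\diag(\lambda_1I,0).
\end{equation}
Every positive definite $P$ is allowed, and so is zero process noise on the biases. Let $\lambda_P\ge0$ and $\lambda_Q>0$ be the least eigenvalues of $P$ and $Q^{-1}$. Fix also any $\rho>0$ and any $\theta_0\in[\pi,2\pi)$.

The schedule has one scalar state $\alpha$, with $\alpha(0)=1$. Put
\[
S=\Sigma/\alpha,\qquad K=S_{11}Q^{-1},\qquad \kappa_t=\min\{t,1\},\qquad h(x)=\min\{1,\max\{0,2x-1\}\}.
\]
Note that $h(x)=0$ for $x\le\frac12$, and that $h(x)<1$ only if $x<1$. The output gain is defined by
\begin{subequations}\label{eq:Qt}
\begin{align}
m&=\max\Big\{\frac{|\delta_\theta|}{(1-\kappa_t)\theta_0+3\kappa_t},\ \frac{\kappa_t|\delta|}{\rho}\Big\},\qquad
k=\frac{(1+|\delta|^2)(1+\|K\|)}{1-m},\\
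\chi_1&=h\Big(\max\Big\{2m,\ |\delta|,\ \frac{4\|(I-G)K\|}{\sqrt{\lambda_1\lambda_Q}}\Big\}\Big),\\
Y&=(1-\chi_1)Q^{-1}+\chi_1kS_{11}^{-1},\qquad Q_t=\alpha Y^{-1}.
\end{align}
\end{subequations}
This determines $\Delta_1$, and hence $N$. The state gain is then defined by
\begin{subequations}\label{eq:Pt}
\begin{align}
\chi_2&=h\big(\max\{|\delta|,\ \|N\|(1+8\|S\|/\lambda_P)\}\big)\qquad(\chi_2=1\text{ if }\lambda_P=0),\\
\mu&=2\chi_2\|S^{-1/2}NS^{1/2}\|,\qquad \dot\alpha=\mu\alpha,\\
P_t&=\alpha P+\mu\Sigma+\chi_2\big(N\Sigma+\Sigma N^\top\big).
\end{align}
\end{subequations}
We call Equ.~(\ref{eq:eqf}), (\ref{eq:Qt}) and (\ref{eq:Pt}) the \emph{scheduled EqF}. In the variables $(\eps,S,\alpha)$ it is an ODE on the open set where $m<1$, $S\succ0$ and $\alpha>0$. Its right-hand side is continuous in time and locally Lipschitz in the state. Solutions are always understood to lie in this set.

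\begin{lemma}\label{lem:gains}
The scheduled gains satisfy $P_t\succeq\alpha P$ and $Y\succeq Q^{-1}$, and $Y\succeq(1+|\delta|^2)Q^{-1}$ when $\chi_1=1$. Moreover, with $\bA=\bA^0_t+\chi_2N$,
\begin{align}
\Delta_1&=(1-\chi_1)K\delta+\chi_1k\delta,\label{eq:Delta}\\
\dot S&=\bA S+S\bA^\top+P-S\bC^\top Y\bC S.\label{eq:S}
\end{align}
On any interval where $\chi_1=\chi_2=0$, the pair $(\hat X,S)$ solves \equref{eqf} with the constant gains $P$ and $Q$.
\end{lemma}

\begin{remark}
Multiplying $\Sigma$, $P_t$ and $Q_t$ by a common constant does not change the estimate. The factor $\alpha$ uses this freedom to turn the indefinite correction $\chi_2(NS+SN^\top)$ into an admissible state gain. An implementation can drop $\alpha$ and integrate \equref{S} directly.
\end{remark}

\section{Stability Analysis}

Let $V=\eps^\top S^{-1}\eps$ be the normalized estimation error, and put $z=S^{-1}\eps$.

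\begin{lemma}\label{lem:lyap}
Every solution of the scheduled EqF satisfies
\begin{equation}\label{eq:lyap}
\dot V\le-\tfrac12\big(z^\top Pz+\delta^\top Y\delta\big)+2z^\top\bar d .
\end{equation}
If $P\succ0$, then also, with $L$ depending only on $P$, $Q$ and $\theta_0$,
\begin{align}
\dot V&\le-\tfrac14z^\top Pz-\tfrac12\delta^\top Y\delta+L(1+|\delta|^2)|d|^2,\label{eq:lyap2}\\
\dot V&\le-\tfrac14\lambda_Q|\delta|^2+L\big(|d|^2+|d|^4\big).\label{eq:lyap3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:ric}
Under Assumption~\ref{as:W}, there is a constant $\bar s$, depending only on $P$, $Q$, $\rho$, $g$ and $\bar W$, such that every solution of the scheduled EqF satisfies $\|S(t)\|\le\bar s$ at all times $t\ge2$ at which it is defined.
\end{lemma}

By \equref{Omega}, the matrix $\bA^0_t$ grows with the bias error. Lemma~\ref{lem:ric} holds nevertheless, and it takes the place of the observability hypothesis of~\cite{source}.

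\begin{theorem}\label{th:main}
Consider the system in \equref{sys} and the scheduled EqF, with any $\Sigma_0\succ0$ and any nominal gains satisfying \equref{nominal}. Let $d$ be bounded, with $d=0$ if $P$ is singular. Let the initial error be arbitrary, subject only to $|\delta_\theta(0)|<\theta_0$; this is no restriction if $\theta_0>\pi$.
\begin{enumerate}
\item[(i)] For every motion, the filter is defined for all $t\ge0$ and $|\delta_\theta(t)|<\theta_0$. If $d=0$, then $V$ is nonincreasing and
$V(t)+\frac12\int_0^t\delta^\top Q^{-1}\delta\,\mathrm{d}s\le V(0)$.
\item[(ii)] Suppose that Assumption~\ref{as:W} holds and $P\succ0$. Then
\begin{equation}\label{eq:main}
|\eps(t)|\le Le^{-\gamma t}\big(|\eps(0)|+\|d\|_\infty^2\big)+L\|d\|_\infty\qquad\text{for all }t\ge2 .
\end{equation}
If $d=0$, then also $|\eps(t)|\le L(1+|\eps(0)|)^5|\eps(0)|$ for $0\le t\le2$.
\item[(iii)] Under the hypotheses of (ii), if $\|d\|_\infty\le c$, then $\chi_1=\chi_2=0$ for all $t\ge L\big(1+\log(1+|\eps(0)|)\big)$. If $d=0$ and $|\eps(0)|\le c$, then $\chi_1=\chi_2=0$ for all $t\ge0$.
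\item[(iv)] Suppose that Assumption~\ref{as:W} holds and $P$ is singular. Then $\eps(t)\to0$, $N(t)\to0$, and $\chi_1=0$ after a finite time. If $P=\diag(P_{11},0)$ and $p$, $v$ are bounded, then $|b-\hat b|=O(t^{-1/2})$.
\end{enumerate}
The constants $L,c,\gamma>0$ in (ii) and (iii) depend only on $P$, $Q$, $\Sigma_0$, $\lambda_1$, $\rho$, $\theta_0$, $g$ and $\bar W$.
\end{theorem}

\begin{remark}
By (ii) and the last claim of (iii), the constant-gain EqF is locally exponentially stable under Assumption~\ref{as:W}. This is the conclusion of~\cite[Theorem~7.1]{source}, without its observability hypothesis. With $\theta_0=\pi$, the scheduled EqF never leaves the principal chart, and under the hypotheses of (ii) with $d=0$ it converges from all of that chart. With $\theta_0>\pi$, it converges from the whole state space. This does not contradict the topological obstruction of~\cite{bhat}, because the branch of the logarithm is a memory variable, as in the path lifting of~\cite{mayhew}.
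\end{remark}

\begin{remark}\label{rem:noise}
Suppose that $y=ET$ with $E=\exp n$, where $n$ is continuously differentiable and $n$, $\dot n$ are bounded. Differentiation shows that $(y,b)$ solves \equref{sys} with $d_1^\wedge$ replaced by $\dot EE^{-1}+E(M+d_1^\wedge)E^{-1}-M$ and $d_2$ replaced by $\Ad_Ed_2$. Its spatial velocity is bounded if $W$ is. For $P\succ0$, Theorem~\ref{th:main} therefore applies to the error relative to $(y,b)$. We make no global claim for measurement noise with unbounded derivative.
\end{remark}

A vehicle that keeps turning while it travels ever farther from the origin can violate Assumption~\ref{as:W}. This case is covered if the nominal gains are specified in the body frame. Let $\mathbf{U}=\diag(\Ad_y,\Ad_y)$.

\begin{corollary}\label{cor:body}
Let $d=0$. Compute Equ.~(\ref{eq:Qt}) and (\ref{eq:Pt}) from $\Ad_y^{-1}\delta$, $\Ad_y^{-1}\Delta_1$ and $\mathbf{U}^{-1}\Sigma\mathbf{U}^{-\top}$ in place of $\delta$, $\Delta_1$ and $\Sigma$. Run \equref{eqf} with the gains $\mathbf{U}P_t\mathbf{U}^\top$ and $\Ad_yQ_t\Ad_y^\top$. Then parts (i)--(iii) of Theorem~\ref{th:main} hold for the error $\mathbf{U}^{-1}\eps$ and the Riccati matrix $\mathbf{U}^{-1}\Sigma\mathbf{U}^{-\top}$, with Assumption~\ref{as:W} replaced by $\|w-b\|_\infty\le\bar W$. No bound on position or velocity is needed.
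\end{corollary}

The last result shows that the gains must depend on the data.

\begin{proposition}\label{prop:neg}
Let $d=0$. Consider \equref{eqf} with $\eps(0)=(0,\beta\nu)$, where $\nu=(\nu_\theta,0,0)$ is a unit vector.
\begin{enumerate}
\item[(a)] Fix a motion, $\Sigma_0\succ0$, $\theta_0\in[\pi,2\pi)$, and continuous functions of time $P_t\succeq0$ and $Q_t\succ0$. For all large $\beta$, the angle $|\delta_\theta|$ reaches $\theta_0$, at a time $(\theta_0+o(1))/\beta$.
\item[(b)] Let $T\equiv I$, let $\nu_\theta$ be parallel to $g_0$, and let $P_t$, $Q_t$ and $\Sigma_0$ be constant positive multiples of the identity. Continue the filter across half turns by always using the principal logarithm. For large $\beta$, one has $|\eps_2(t)|\ge\beta/2$ on $[0,c\beta]$. In particular, no estimate of the form of \equref{main} holds.
\end{enumerate}
\end{proposition}

\section{Conclusion}

We have shown that an explicit schedule for the two gain matrices makes the EqF for biased inertial navigation globally convergent, given continuous extended pose measurements and bounded spatial velocity. The schedule needs no knowledge of the size of the biases or of the motion. For positive definite tunings and small disturbances it acts only for a finite time, after which the user has the filter that was originally tuned. The analysis is deterministic, and the scheduled gains can be large during the transient. The method relies on the matrix $N$ being known at every instant, so sampled and partial measurements are not covered.

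\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:error}}

\equref{e1} follows from $\dot T=W^\wedge T$ and the equation for $\hat A$. By definition,
\[
\Omega^\wedge=\hat A\big((w-\hat b)^\wedge+D\big)\hat A^{-1}+M,\qquad
W^\wedge=T\big((w-b)^\wedge+D\big)T^{-1}+M+d_1^\wedge .
\]
Eliminating $w$ gives \equref{Omega}. Substituting it in \equref{e1} gives
\[
\dot e_1=Me_1-e_1M-e_1(\eps_2+\Delta_1)^\wedge+d_1^\wedge e_1 .
\]
Matrix multiplication shows that $Mx^\wedge-x^\wedge M=(\Upsilon x)^\wedge$. Hence $e^{sM}(\exp x)e^{-sM}=\exp(e^{s\Upsilon}x)$, and differentiating at $s=0$ gives $Me_1-e_1M=e_1(J(\delta)\Upsilon\delta)^\wedge$. By \equref{J},
\begin{equation}\label{eq:delta}
\dot\delta=\Upsilon\delta-G(\eps_2+\Delta_1)+J(-\delta)^{-1}d_1 .
\end{equation}
Differentiating $\eps_2=\Ad_{\hat A}b+\hat a$ gives
$\dot\eps_2=\ad_{\Omega+\Delta_1}\eps_2+\Delta_2+\Ad_{e_1}^{-1}d_2$.
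These are the two block rows of \equref{err}. \qed

\subsection{Proof of Lemma~\ref{lem:gains}}

The symmetric matrix $S_{11}^{1/2}Q^{-1}S_{11}^{1/2}$ is similar to $K$, so $Q^{-1}\preceq\|K\|S_{11}^{-1}$. Therefore $kS_{11}^{-1}\succeq(1+|\delta|^2)Q^{-1}$, which gives both bounds on $Y$. With $X=S^{-1/2}NS^{1/2}$,
\[
P_t-\alpha P=\chi_2\Sigma^{1/2}\big(2\|X\|I+X+X^\top\big)\Sigma^{1/2}\succeq0 .
\]
Next, $\Sigma\bC^\top Q_t^{-1}=S\bC^\top Y$, so $\Delta_1=S_{11}Y\delta$, which is \equref{Delta}. \equref{S} follows from $\dot S=\dot\Sigma/\alpha-\mu S$. If $\chi_1=\chi_2=0$, then $Y=Q^{-1}$ and $\bA=\bA^0_t$. \qed

\subsection{Proof of Lemma~\ref{lem:lyap}}

Since $G\delta=\delta$, Equ.~(\ref{eq:err}) and (\ref{eq:Delta}) give
\begin{equation}\label{eq:closed}
\dot\eps=(\bA-S\bC^\top Y\bC)\eps+(1-\chi_2)N\eps+\bC^\top r+\bar d,\qquad r=(1-\chi_1)(I-G)K\delta .
\end{equation}
Together with \equref{S}, this yields
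\[
\dot V=-z^\top Pz-\delta^\top Y\delta+2(1-\chi_2)z^\top NSz+2z_1^\top r+2z^\top\bar d .
\]
The third term is zero unless $\chi_2<1$. In that case $\|N\|\|S\|\le\lambda_P/8$, so the term is at most $\frac14z^\top Pz$. The fourth term is zero unless $\chi_1<1$. In that case $|r|\le\frac14\sqrt{\lambda_1\lambda_Q}\,|\delta|$, so
\[
2z_1^\top r\le\tfrac14\big(\lambda_1|z_1|^2+\lambda_Q|\delta|^2\big)\le\tfrac14\big(z^\top Pz+\delta^\top Y\delta\big).
\]
This proves \equref{lyap}.

Now let $P\succ0$. Since $m<1$ implies $|\delta_\theta|<\theta_0$, \equref{growth} gives $|\bar d|\le L(1+|\delta|)|d|$. The inequality $2z^\top\bar d\le\frac14z^\top Pz+4|\bar d|^2/\lambda_P$ then gives \equref{lyap2}. For $|\delta|<1$, \equref{lyap3} follows at once. For $|\delta|\ge1$ we have $\chi_1=1$, so $\delta^\top Y\delta\ge\lambda_Q(|\delta|^2+|\delta|^4)$. The quartic term absorbs $L|\delta|^2|d|^2$ at the cost of a multiple of $|d|^4$. \qed

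\subsection{A Change of Frame}

The remaining proofs express the bias error in the frame of the true pose, which removes $\Omega$ from the Riccati equation. Put
\[
Z=\diag(I,\Ad_{e_1}),\qquad \tilde\eps=Z\eps=\big(\delta,\Ad_T(b-\hat b)\big),\qquad \tilde S=ZSZ^\top,\qquad\tilde P=ZPZ^\top .
\]
Then $V=\tilde\eps^\top\tilde S^{-1}\tilde\eps$. By \equref{e1}, $\frac{\mathrm{d}}{\mathrm{d}t}\Ad_{e_1}=\ad_W\Ad_{e_1}-\Ad_{e_1}\ad_{\Omega+\Delta_1}$. Hence
\begin{equation}\label{eq:tilde}
\dot{\tilde S}=\tilde\bA\tilde S+\tilde S\tilde\bA^\top+\tilde P-\tilde S\bC^\top Y\bC\tilde S,\qquad
\tilde\bA=(\dot Z+Z\bA)Z^{-1}=\begin{bmatrix}\Upsilon&-B\\0&F\end{bmatrix},
\end{equation}
where, by \equref{J},
\[
B=(1-\chi_2)\Ad_{e_1}^{-1}+\chi_2J(-\delta)^{-1},\qquad
F=\ad_W-(1-\chi_2)\Ad_{e_1}\ad_{\Delta_1}\Ad_{e_1}^{-1}.
\]
If $\chi_2<1$, then $|\delta|<1$ and $\|\ad_{\Delta_1}\|\le\|N\|<1$. With \equref{growth}, it follows that
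\begin{equation}\label{eq:coef}
\|F\|\le L(1+|W|),\qquad\|B\|+\|Z\|+\|Z^{-1}\|\le L(1+|\delta|),\qquad\|\tilde P\|\le L(1+|\delta|^2).
\end{equation}

We also need a comparison principle. For a continuous, piecewise $C^1$, symmetric matrix function $\Pi$, put
\[
\mathcal{R}(\Pi)=\dot\Pi+\Pi\tilde\bA+\tilde\bA^\top\Pi+\Pi\tilde P\Pi .
\]
The matrix $H=\tilde S^{-1}$ satisfies $\mathcal{R}(H)=\bC^\top Y\bC\succeq\bC^\top Q^{-1}\bC$. Suppose that $\mathcal{R}(\Pi)\preceq\bC^\top Q^{-1}\bC$ for $t\ge t_1$, and that $\Pi(t_1)\preceq H(t_1)$. Then $\Theta=H-\Pi$ satisfies
\[
\dot\Theta+\Theta\bA'+{\bA'}^\top\Theta\succeq0,\qquad \bA'=\tilde\bA+\tfrac12\tilde P(H+\Pi).
\]
Thus $x^\top\Theta x$ is nondecreasing along every solution of $\dot x=\bA'x$, and so $H\succeq\Pi$ for $t\ge t_1$.

\subsection{Proof of Lemma~\ref{lem:ric}}

For $t\ge1$, the inequality $m<1$ gives $|\delta|<\rho$ and $|\delta_\theta|<3$. So $B$, $F$, $\tilde P$ and $Z^{\pm1}$ are bounded, with constants depending only on the data in the lemma. All constants in this proof are of that kind.

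Put $c_0=\frac32\cot\frac32$, so that $0<c_0<\cos1$. By \equref{cot}, the diagonal blocks of $J(-\delta)^{-1}$ have symmetric part at least $c_0I$. If $\chi_2<1$, the diagonal blocks of $\Ad_{e_1}^{-1}$ are rotations by an angle less than $1$, and they have the same property. Hence so do the diagonal blocks of $B$. The other nonzero blocks of $B$ lie in its first block column. With $\Gamma=\diag(a_0I_3,I_6)$ and $x'=(x_p,x_v)$, we get
\begin{equation}\label{eq:coercive}
x^\top\Gamma Bx\ge c_0\big(a_0|x_\theta|^2+|x'|^2\big)-L|x_\theta||x'|\ge\tfrac{c_0}{2}|x|^2
\end{equation}
for a large enough constant $a_0$, since $L$ does not depend on $a_0$.

Let $u=\min\{t-1,1\}$ and $\Lambda=\diag(I,uI)$. For positive constants $a_1$, $a_2$ and $\sigma$, to be chosen, define
\[
\Pi=\sigma u\,\Lambda\Pi_0\Lambda,\qquad\Pi_0=\begin{bmatrix}a_1I&\Gamma\\\Gamma&a_2I\end{bmatrix}.
\]
For $t>1$ with $t\ne2$, direct computation gives
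$\Lambda^{-1}\mathcal{R}(\Pi)\Lambda^{-1}=\sigma X+\sigma^2u^2\Pi_0\Lambda\tilde P\Lambda\Pi_0$, where
\[
X=\dot u\begin{bmatrix}a_1I&2\Gamma\\2\Gamma&3a_2I\end{bmatrix}
+\Pi_0\begin{bmatrix}u\Upsilon&-B\\0&uF\end{bmatrix}
+\begin{bmatrix}u\Upsilon&-B\\0&uF\end{bmatrix}^\top\Pi_0 .
\]
By \equref{coercive},
\[
X_{22}=3a_2\dot uI-\Gamma B-B^\top\Gamma+a_2u(F+F^\top)\preceq(-c_0+La_2)I .
\]
Choose $a_2$ so that $X_{22}\preceq-\frac{c_0}{2}I$, and then $a_1$ so that $\Pi_0\succ0$. The other blocks of $X$ are now bounded, so Young's inequality gives $X\preceq-\frac{c_0}{4}I+L\bC^\top\bC$. Choosing $\sigma$ small, and using $\bC\Lambda=\bC$, we obtain
\begin{equation}\label{eq:sub}
\mathcal{R}(\Pi)\preceq\bC^\top Q^{-1}\bC-c_1\Lambda^2
\end{equation}
for some $c_1>0$. Since $\Pi(1)=0$, the comparison principle gives $H\succeq\Pi$ for $t\ge1$. For $t\ge2$ this reads $\tilde S\preceq(\sigma\Pi_0)^{-1}$, and the bound on $S=Z^{-1}\tilde SZ^{-\top}$ follows. \qed

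\subsection{Proof of Theorem~\ref{th:main}}

\emph{Part (i).} The initial condition has $m<1$, so there is a maximal solution on an interval $[0,t_+)$. We first bound it on finite horizons. Fix $t_1<\infty$. For $t\le t_1$ with $t<t_+$, put
\[
\mathcal{E}(t)=1+|\delta(0)|^2+\int_0^t|\delta|^2\,\mathrm{d}s .
\]
The matrix $\tilde\bA$ is block triangular, and its diagonal blocks are bounded on this interval. By \equref{coef} and the Cauchy--Schwarz inequality, its transition matrix satisfies $\|\Phi(t,s)\|\le L(1+\int_0^t\|B\|)\le L\mathcal{E}(t)^{1/2}$ for $0\le s\le t$. Dropping the negative term in \equref{tilde} gives
\[
\tilde S(t)\preceq\Phi(t,0)\tilde S(0)\Phi(t,0)^\top+\int_0^t\Phi(t,s)\tilde P(s)\Phi(t,s)^\top\mathrm{d}s .
\]
Also $\|\tilde S(0)\|+\int_0^t\|\tilde P\|\le L\mathcal{E}(t)$. Therefore
\begin{equation}\label{eq:finite}
\|\tilde S\|\le L\mathcal{E}^2,\qquad|\tilde\eps|\le L\mathcal{E}\sqrt V,\qquad|\eps|\le L(1+|\tilde\eps|)|\tilde\eps| .
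\end{equation}
Here $L$ depends only on the design, $g$, $t_1$ and $\max_{[0,t_1]}|W|$.

Suppose that $t_+<\infty$. By \equref{lyap} if $d=0$, and by \equref{lyap3} otherwise, $V$ and $\mathcal{E}$ are bounded on $[0,t_+)$. By Equ.~(\ref{eq:finite}) and (\ref{eq:coef}), so are $\eps$ and $S$.

Next we bound $m$ away from $1$. Where $m\ge\frac12$, we have $\chi_1=1$ and $\Delta_1=k\delta$, so \equref{delta} gives $|\dot\delta+k\delta|\le L$. The function $m$ is positively homogeneous and Lipschitz in $\delta$, and it is Lipschitz in $t$ for bounded $\delta$. Thus, at almost every time at which $m\ge\frac12$,
\begin{equation}\label{eq:barrier}
\dot m\le-km+L\le-\frac{m}{1-m}+L .
\end{equation}
The right-hand side is negative for $m$ near $1$. Hence $\sup m<1$, and $k$, $\Delta_1$ and $N$ are bounded. By \equref{Omega}, $\bA$ is bounded as well.

The block inversion formula gives $\bC^\top S_{11}^{-1}\bC\preceq S^{-1}$. So \equref{S} implies
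\[
\tfrac{\mathrm{d}}{\mathrm{d}t}S^{-1}\preceq-S^{-1}\bA-\bA^\top S^{-1}+\bC^\top Q^{-1}\bC+kS^{-1}.
\]
Taking traces and applying Gr\"onwall's inequality bounds $S^{-1}$. It follows that $\mu$ and $\alpha$ are bounded, and clearly $\alpha\ge1$. The solution thus remains in a compact subset of its domain, contradicting maximality. Hence $t_+=\infty$. The other claims of (i) follow from $m<1$ and \equref{lyap}.

\emph{Part (ii).} By \equref{lyap3}, $V(2)\le\|\Sigma_0^{-1}\||\eps(0)|^2+L(\|d\|_\infty^2+\|d\|_\infty^4)$. For $t\ge2$, Lemma~\ref{lem:ric} gives $V=z^\top Sz\le\bar s|z|^2$ and $|\eps|^2\le\bar sV$. Since $|\delta|<\rho$ at these times, \equref{lyap2} gives
\[
\dot V\le-\frac{\lambda_P}{4\bar s}V+L\|d\|_\infty^2 .
\]
Integration yields \equref{main} with $\gamma=\lambda_P/(8\bar s)$. If $d=0$, part (i) gives $V\le L|\eps(0)|^2$ and $\mathcal{E}\le L(1+|\eps(0)|)^2$. The bound on $[0,2]$ then follows from \equref{finite} with $t_1=2$.

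\emph{Part (iii).} For every $s_1>0$ there is $r_1>0$ such that $\|S\|\le s_1$ and $|\delta|\le r_1$ imply $\chi_1=\chi_2=0$. Indeed, $m$ and $\|(I-G)K\|$ are $O(|\delta|)$, uniformly in $t$, so $\chi_1=0$ for small $\delta$. Then $\Delta_1=K\delta$, so $\|N\|=O(|\delta|)$, and $\chi_2=0$ for small $\delta$.

Taking $s_1=\bar s$ and using \equref{main} proves the first claim. If $d=0$ and $|\eps(0)|\le1$, then \equref{finite}, Lemma~\ref{lem:ric} and part (ii) give $\|S(t)\|\le L$ and $|\eps(t)|\le L|\eps(0)|$ for all $t\ge0$. This proves the second claim.

\emph{Part (iv).} Here $d=0$ and $\chi_2\equiv1$. By part (i) and Lemma~\ref{lem:ric}, $S$ and $\eps$ are bounded on $[0,\infty)$. So \equref{barrier} holds with a single constant for all time, and $k$ is bounded. By \equref{delta}, $\dot\delta$ is bounded. Since $\delta$ is square integrable, $\delta\to0$. As in part (iii), it follows that $\chi_1=0$ after a finite time and that $N\to0$.

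Once $\chi_1=0$ we have $Y=Q^{-1}$, and \equref{closed} becomes $\dot{\tilde\eps}=\tilde\bA\tilde\eps+o(1)$ as $t\to\infty$. For $t>2$, the matrix $\Pi=\sigma\Pi_0$ is constant and positive definite, and \equref{sub} gives
\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\big(\tilde\eps^\top\Pi\tilde\eps\big)\le-c_1|\tilde\eps|^2+\delta^\top Q^{-1}\delta+o(1).
\]
Hence $\tilde\eps\to0$, and so $\eps\to0$.

Finally, let $P=\diag(P_{11},0)$ and let $p$, $v$ be bounded. The matrix $\Xi=\diag(0,\Ad_T^{-\top}\Ad_T^{-1})$ is bounded and satisfies $\tilde P\Xi=0$. Since $F=\ad_W$, it also satisfies $\dot\Xi+\Xi\tilde\bA+\tilde\bA^\top\Xi=0$. By \equref{sub}, for a small $c_2>0$ and all $t>2$,
\[
\mathcal{R}\big(\Pi+c_2(t-2)\Xi\big)=\mathcal{R}(\Pi)+c_2\Xi\preceq\bC^\top Q^{-1}\bC .
\]
The comparison principle gives $H\succeq c_2(t-2)\Xi$. Therefore $c_2(t-2)|b-\hat b|^2\le V(t)\le V(0)$. \qed

\subsection{Proof of Corollary~\ref{cor:body}}

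Replace $\eps$, $\Delta_i$, $\Sigma$ and $e_1$ by $\mathbf{U}^{-1}\eps$, $\Ad_T^{-1}\Delta_i$, $\mathbf{U}^{-1}\Sigma\mathbf{U}^{-\top}$ and $T^{-1}e_1T$. The maps $\exp$, $\ad$ and $J$ commute with conjugation, and $\frac{\mathrm{d}}{\mathrm{d}t}\Ad_T=\ad_W\Ad_T$. Hence the new variables satisfy Equ.~(\ref{eq:err}), (\ref{eq:e1}) and the last two lines of \equref{eqf}, with the scheduled gains $P_t$ and $Q_t$, after the substitutions
\[
W\mapsto0,\qquad\Omega\mapsto\Ad_T^{-1}(\Omega-W),\qquad\Upsilon\mapsto\Upsilon_t=\Ad_T^{-1}(\Upsilon-\ad_W)\Ad_T .
\]
By \equref{sys}, $(\Upsilon_tx)^\wedge$ is the commutator $[x^\wedge,(w-b)^\wedge+D]$. So $\Upsilon_t$ is continuous, and it is bounded when $w-b$ is. The proofs of Lemmas~\ref{lem:gains}, \ref{lem:lyap} and \ref{lem:ric} and of parts (i)--(iii) use $\Upsilon$ only through a bound on its norm. They use \equref{Omega} only to bound $\Omega$ when $t$ and $\eps$ are bounded, which remains valid. They therefore apply unchanged. \qed

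\subsection{Proof of Proposition~\ref{prop:neg}}

\emph{Part (a).} Use the time $s=\beta t$ and the variables $x_1=\delta$, $x_2=\eps_2/\beta$ and $\Sigma$. By \equref{Omega}, $\Omega/\beta=x_2+O(1/\beta)$ on compact sets. Recall that $\ad_{x_2}x_2=0$. As $\beta\to\infty$, the closed-loop equations therefore converge to
\[
\frac{\mathrm{d}x_1}{\mathrm{d}s}=-J(x_1)^{-1}x_2,\qquad
\frac{\mathrm{d}x_2}{\mathrm{d}s}=0,\qquad
\frac{\mathrm{d}\Sigma}{\mathrm{d}s}=\diag(0,\ad_{x_2})\Sigma+\Sigma\diag(0,\ad_{x_2})^\top,
\]
uniformly on compact sets on which $|\delta_\theta|<2\pi$. The solution of this system starting at $(0,\nu,\Sigma_0)$ has $x_1=-s\nu$ for $0\le s<2\pi$. Continuous dependence on $[0,s_1]$, with $\theta_0<s_1<2\pi$, proves the claim.

\emph{Part (b).} Let $\mathcal{V}$ be the plane spanned by $(\nu,0)$ and $(0,\nu)$. For $\eps\in\mathcal{V}$, the error $e_1$ is a rotation about the vertical. It commutes with $M$, so $\Omega=\eps_2$. Moreover, $\Upsilon\nu=\Upsilon^\top\nu=0$ and $\ad_\nu\nu=\ad_\nu^\top\nu=0$. Hence $\mathcal{V}$ is invariant under $\bA^0_t$ and its transpose, and both nonlinear terms of \equref{err} vanish. It follows that $\eps$ stays in $\mathcal{V}$ and that $\Sigma$ preserves $\mathcal{V}$.

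On $\mathcal{V}$, the matrix $\Sigma$ solves the time-invariant Riccati equation of an observable double integrator. It is therefore bounded, independently of $\beta$. Since $|\delta|\le\pi$, we get $|\Delta_1|\le L$ and $|\dot\eps_2|\le L$. As long as $|\eps_2|>L$, the half turns are crossed transversally, so the solution continues. Thus $|\eps_2(t)|\ge\beta-Lt\ge\beta/2$ on $[0,\beta/(2L)]$ for large $\beta$. \qed

\end{document}
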